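# Step Sizes and Minimal Penalties for Online Model Selection Criteria in General Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

For nested hidden Markov models (HMMs), BIC is known to be strongly consistent when the likelihood is evaluated at its exact maximiser. We determine how far this extends to the criterion that uses instead the current iterate of online gradient ascent, with step sizes $\gamma_n$. We consider smooth, strongly mixing, correctly specified models with non-singular Fisher information. Filtering is exact, the steps are regularly varying with index in $[-1,-1/2)$ and do not oscillate, and the recursions are assumed to converge to the true parameter.

If $n\gamma_n\to\infty$, the log-likelihood gain of an overfitted model has the exact almost sure envelope $\kappa\,n\gamma_n\log\sum_{t<n}\gamma_t$. The constant $\kappa$ is explicit, and is positive unless the superfluous parameters are orthogonal to the others. For $\gamma_n=n^{-2/3}$ and any non-orthogonal family, the minimal penalty therefore has order $n^{1/3}\log n$, and BIC is not even weakly consistent. For orthogonal families and $\gamma_n=n^{-\alpha}$, BIC is strongly consistent if $2/3<\alpha<1$, and an example shows that it need not be if $\alpha\le2/3$. BIC is weakly consistent for all families and starting points exactly when $1\ll n\gamma_n\ll\log n$, and strongly consistent exactly when $1\ll n\gamma_n\ll\log n/\log\log n$.

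## 1 Introduction

HMMs are standard models for time series in finance, biology and signal processing, and a user usually has several of them to choose from. The common tools are AIC (Akaike, 1974) and BIC (Schwarz, 1978). For regular nested models their theory rests on one estimate: superfluous parameters raise the maximised log-likelihood by only $O(\log\log n)$, almost surely. See Hannan and Quinn (1979), Nishii (1988) and Sin and White (1996).

Yonekura et al. (2021) proved this estimate for strongly mixing HMMs on general state spaces. They deduced that every sublinear penalty growing faster than $\log\log n$, and BIC in particular, is strongly consistent, while AIC is not. Fuh and Pang (2026) treat a wider class of models and obtain error rates. These results concern the exact maximum likelihood estimator (MLE), which is rarely available for such models. To compute the criteria, Yonekura et al. (2021, Sections 6–7) run the online gradient algorithm of Poyiadjis et al. (2011) with $\gamma_n=n^{-2/3}$, and evaluate the likelihood at its last iterate. We call the result an *online criterion*. Convergence of such algorithms is studied by Le Gland and Mevel (1997) and Tadić and Doucet (2018). We know of no result on whether convergence suffices to carry the consistency theory over to online criteria.

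We show that it does not, even with exact filtering. Under the regularity and convergence conditions of Assumptions 1–5 below, and with $\Gamma_n=\sum_{t<n}\gamma_t$, we prove the following.

(i) **A sharp lower bound on the penalty** (Theorem 1). If $n\gamma_n\to\infty$, the scale $\log\log n$ is replaced by $n\gamma_n\log\Gamma_n$. We find the exact constant, and show that it is positive for *every* family whose Fisher information is not block diagonal. For such families and $\gamma_n=n^{-\alpha}$, $1/2<\alpha<1$, online AIC and online BIC prefer an overfitted model with the same positive limiting probability.

(ii) **A second threshold under orthogonality** (Theorem 2). If the information is block diagonal and $n\gamma_n\to\infty$, even online AIC is weakly consistent. Strong consistency of online BIC is then decided by a cubic term. It holds for $2/3<\alpha<1$, and we construct an example where it fails for every $1/2<\alpha\le2/3$.

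(iii) **The step sizes that preserve consistency** (Theorem 3). For non-oscillating steps, online BIC is strongly consistent for all families and starting points if and only if $n\gamma_n\to\infty$ and $n\gamma_n=o(\log n/\log\log n)$. This excludes every power law with exponent in $(1/2,1]$.

For a single stochastic approximation, fluctuations of order $\sqrt{\gamma_n}$ are classical. So are almost sure linearisation and the ellipsoidal law of the iterated logarithm (LIL); see Ruppert (1982), Pelletier (1998) and Mokkadem and Pelletier (2005). Section 3 adapts these ideas to HMMs, with the error bounds we need. The new question is how much of the error cancels between two recursions of different dimension driven by the same data. In general the two forget the past at different rates, and the cancellation is incomplete.

Section 2 describes the models and the algorithm, and Section 3 expands the log-likelihood at the online estimate. Section 4 proves the three theorems. Section 5 shows that averaging the iterates restores consistency, and Section 6 discusses the scope of the results.

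## 2 Online Estimation for General HMMs

The hidden chain $\{x_n\}$ has transition density $q_\theta(x'|x)$ with respect to a probability measure $\mu$. The observations $\{y_n\}$ have conditional density $g_\theta(y|x)$ with respect to a $\sigma$-finite measure $\nu$. Both spaces are Polish, and $\Theta\subset\mathbb R^d$ is compact and convex. We write $\ell_n(\theta)$ for the log-likelihood of $y_{0:n-1}$ under a fixed initial law $\eta$.

Probabilities refer to the stationary data process, extended to all integer times, and $\mathcal F_n=\sigma(y_{-\infty:n})$. The positive constants $C,c$ may change from line to line.

**Assumption 1.** There are constants with $0<\sigma^-\le q_\theta(x'|x)\le\sigma^+<\infty$. The density $g$ is positive and uniformly bounded, and $\mathbb E\,|\log\inf_\theta\int g_\theta(y_0|x)\mu(dx)|<\infty$.

**Assumption 2.** The functions $\log q_\theta$ and $\log g_\theta$ are three times continuously differentiable in $\theta$ near $\Theta$. On $\Theta$, their derivatives of orders one to three are bounded by a constant and by a function $b(y)\ge1$, respectively. For every $p$,
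$$\sup_{\theta,x}\int b(y)^p g_\theta(y|x)\,\nu(dy)<\infty .$$

For stationary ergodic data, Assumption 1 and continuity in $\theta$ give a continuous function $\ell$ such that
$$\sup_{\theta\in\Theta}|n^{-1}\ell_n(\theta)-\ell(\theta)|\to0,\quad\text{w.p. 1};\tag{1}$$
see Douc et al. (2014, Theorem 13.7).

**Assumption 3.** The data follow the stationary HMM with parameter $\theta_*$. This point is interior to $\Theta$ and is the only maximiser of $\ell$. The Fisher information $\mathcal J$ in (4) below is non-singular.

These are the conditions of Yonekura et al. (2021), strengthened by convexity of $\Theta$, positivity of $g$, and smoothness to third order with all moments on the whole of $\Theta$.

### 2.1 The Recursion

The algorithm changes the parameter while the filter runs, so we allow one parameter per time step. Put
$$L_{s,n}(\vartheta_{s:n})=\log\int\eta(dx_s)\,g_{\vartheta_s}(y_s|x_s)\prod_{t=s+1}^n q_{\vartheta_t}(x_t|x_{t-1})\,g_{\vartheta_t}(y_t|x_t)\,\mu(dx_t),$$
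and $f_{s,n}=L_{s,n}-L_{s,n-1}$, with $L_{s,s-1}=0$. Write $\partial_t$ for differentiation in $\vartheta_t$. From a fixed starting point $\theta_0\in\Theta$, the *online estimate* is
$$\theta_{n+1}=\Pi_\Theta(\theta_n+\gamma_nh_n),\qquad h_n=\sum_{t=0}^n\partial_tf_{0,n}(\theta_0,\dots,\theta_n),\tag{2}$$
where $\Pi_\Theta$ is Euclidean projection. By Fisher's identity, $\sum_t\partial_tL_{0,n}$ is the smoothed sum of complete-data scores that Poyiadjis et al. (2011) propagate. Thus (2) is their algorithm with exact integrals in place of particle sums, kept inside $\Theta$.

**Assumption 4.** The steps are positive, $\Gamma_n\to\infty$, and $n(1-\gamma_{n+1}/\gamma_n)\to\alpha\in(1/2,1]$. The sequence $n\gamma_n$ has a limit in $[0,\infty]$.

In particular $\gamma_n=n^{-\alpha+o(1)}$. Assumptions 1–4 are in force throughout.

### 2.2 Forgetting and Taylor Expansions

**Lemma 1.** *Let $1\le r\le3$ and $s'\le s\le t_1\le\dots\le t_r\le n$, and put $\bar b=\prod_i b(y_{t_i})$. Uniformly over parameter sequences in $\Theta$,*
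$$|\partial_{t_1}\cdots\partial_{t_r}f_{s,n}|\le C\bar b\,e^{-c(n-t_1)},\qquad |\partial_{t_1}\cdots\partial_{t_r}(f_{s,n}-f_{s',n})|\le C\bar b\,e^{-c(t_1-s)}.$$
*The second bound also holds if the two functions use different initial laws.*

*Proof.* Let $P_{s,n}$ be the law of $x_{s:n}$ given $y_{s:n}$. It is Markov. Its forward kernels do not depend on $s$ or $\eta$, and its backward kernels do not depend on $n$. Each kernel is proportional to $q$ times a fixed measure, so it contracts total variation by a factor $\rho\in(0,1)$ with $\rho\ge1-\sigma^-/\sigma^+$, as in Douc et al. (2004). Hence, in total variation:

(a) for $t<t'$, the law of $(x_{s:t},x_{t':n})$ is within $\rho^{t'-t}$ of the product of its two marginals;

(b) the laws of $x_{s:t}$ under $P_{s,n}$ and $P_{s,n-1}$ are within $\rho^{n-1-t}$;

(c) the laws of $x_{t:n}$ under $P_{s,n}$ and $P_{s',n}$ are within $\rho^{t-s}$.

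Let $\psi_t=\log q_{\vartheta_t}(x_t|x_{t-1})+\log g_{\vartheta_t}(y_t|x_t)$, omitting the first term at $t=s$. Each entry of $\partial_{t_1}\cdots\partial_{t_r}L_{s,n}$ is a sum of joint cumulants, under $P_{s,n}$, of derivatives of the $\psi_{t_i}$. The sum runs over the partitions of $\{1,\dots,r\}$ in which the times within each block are equal.

Each such cumulant is bounded by $C\bar b$ and is $C\bar b$-Lipschitz in total variation. It vanishes if its arguments split into two independent groups. By (a), the derivatives of $L_{s,n}$ and $L_{s,n-1}$ are therefore at most $C\bar b\rho^{t_{i+1}-t_i}$ for each $i<r$. By (b), their difference is at most $C\bar b\rho^{n-t_r}$. One of these $r$ gaps is at least $(n-t_1)/3$, which gives the first bound. The second follows from (c). ∎

Call a stationary sequence $X_n=F(y_{-\infty:n})$ *short-memory* if, for each $p$, $X_0\in L_p$ and $\|X_0-\mathbb E[X_0|y_{-m:0}]\|_p$ decays exponentially in $m$. Since $\bar b\le\sum_ib(y_{t_i})^3$, Lemma 1 gives, for $r\le3$,
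$$\sum_{t_1,\dots,t_r}\sup|\partial_{t_1}\cdots\partial_{t_r}f_{0,n}|\le K_n:=C\sum_{j\ge0}e^{-cj}b(y_{n-j})^3,\tag{3}$$
and $K_n$ is short-memory.

Let $\xi_{s,n}$ and $-H_{s,n}$ be the gradient and Hessian of $\theta\mapsto f_{s,n}(\theta,\dots,\theta)$ at $\theta_*$. Use the first bound of Lemma 1 for $t_1\le(s+n)/2$ and the second otherwise. This shows that, as $s\to-\infty$, both quantities converge exponentially fast in every $L_p$. Their limits $\xi_n$ and $H_n$ are short-memory and do not depend on $\eta$.

Taking $\eta$ stationary, we may pass to the limit in Bartlett's identities, which Assumption 2 justifies. Thus $\{\xi_n\}$ is a martingale difference sequence and
$$\mathcal J:=\mathbb E\,\xi_0\xi_0^\top=\mathbb E\,H_0.\tag{4}$$
We set $S_n=\sum_{t<n}\xi_t$ and $\Delta_n=\theta_n-\theta_*$, and let $\lambda>0$ be the least eigenvalue of $\mathcal J$.

The data are uniformly mixing at a geometric rate. For a centred short-memory sequence, approximating $X_m$ by a function of $y_{\lceil m/2\rceil:m}$ then shows that $\|\mathbb E[X_m|\mathcal F_0]\|_p$ decays exponentially. With $G_n=\sum_{t\ge n}\mathbb E[X_t|\mathcal F_{n-1}]$ we obtain the decomposition of Gordin (1969),
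$$X_n=m_n+G_n-G_{n+1}.\tag{5}$$
Here $m_n$ is a martingale difference, and both $m_n$ and $G_n$ are stationary with all moments finite.

Write $X_n=\tilde O(a_n)$ if $X_n=O(n^\epsilon a_n)$ w.p. 1 for every $\epsilon>0$. By Markov's inequality and the Borel–Cantelli lemma, this holds whenever $\|X_n\|_p=O(a_n)$ for all $p$.

**Lemma 2.** *We have $|h_n|\le K_n$, hence $|\Delta_{n+1}-\Delta_n|\le\gamma_nK_n$, and*
$$h_n=\xi_n-H_n\Delta_n+r_n+\tilde O(\gamma_n),\qquad|r_n|\le K_n|\Delta_n|^2.\tag{6}$$
*Moreover, w.p. 1 and uniformly over $\theta_*+\Delta\in\Theta$,*
$$\ell_n(\theta_*+\Delta)-\ell_n(\theta_*)=S_n^\top\Delta-\tfrac n2\Delta^\top\mathcal J\Delta+O(1)|\Delta|+\tilde O(\sqrt n)|\Delta|^2+O(n)|\Delta|^3.\tag{7}$$

*Proof.* The bound on $h_n$ is (3). Assumption 4 gives $\gamma_t\le C\gamma_n(n-t+1)^2$ for $t\le n$, so $\|\theta_n-\theta_t\|_p\le C_p\gamma_n(n-t+1)^3$. By Lemma 1 with $r=2$ and Hölder's inequality, replacing every argument of $f_{0,n}$ in (2) by $\theta_n$ changes $h_n$ by $O(\gamma_n)$ in every $L_p$. A Taylor expansion at $\theta_*$, with (3) for the remainder, gives (6). Replacing $\xi_{0,n},H_{0,n}$ by $\xi_n,H_n$ costs an exponentially small error.

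For (7), sum the second-order expansions of the $f_{0,t}$. By (5) and Burkholder's inequality, $\sum_{t<n}(H_t-\mathcal J)=\tilde O(\sqrt n)$. By the ergodic theorem, $\sum_{t<n}K_t=O(n)$. ∎

We shall assume that (2) converges to $\theta_*$, so that our lower bounds owe nothing to local maxima. This holds for every model once the parameter set is small enough.

**Proposition 1.** *There is $\delta>0$ such that $\theta_n\to\theta_*$ w.p. 1 if $\Theta$ is replaced by any compact convex neighbourhood of $\theta_*$ contained in $\Theta\cap\{|\theta-\theta_*|\le\delta\}$.*

*Proof.* Take $\delta=\lambda/(2\mathbb EK_0)$. Projection does not increase the distance to $\theta_*$, so (6) gives $|\Delta_{n+1}|^2\le(1-\lambda\gamma_n)|\Delta_n|^2+e_n$, where
$$e_n=2\gamma_n\big\{\Delta_n^\top\xi_n-\Delta_n^\top(H_n-\mathcal J)\Delta_n+\delta(K_n-\mathbb EK_0)|\Delta_n|^2\big\}+\tilde O(\gamma_n^2).$$
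The expression in braces is a finite sum of products $X_nw_n$. In each, $X_n$ is centred and short-memory, and $w_n$ is bounded and predictable with increments $\tilde O(\gamma_n)$.

Insert (5) in $\sum\gamma_nX_nw_n$. The martingale part is bounded in $L_2$. Summation by parts turns the rest into a series with summable terms $\tilde O(\gamma_n^2+\gamma_n/n)$. Hence $\sum e_n$ converges w.p. 1, and Kronecker's lemma gives $\Delta_n\to0$. ∎

## 3 Asymptotics at the Online Estimate

In this section $n\gamma_n\to\infty$. Call a positive sequence $a_n$ *moderate* if $a_{n+1}/a_n=1+O(1/n)$. Since $1/n=o(\gamma_n)$, a moderate sequence satisfies, for every $c>0$ and all $t\le n$,
$$a_t\le C\,a_n\,e^{c(\Gamma_n-\Gamma_t)},\qquad\sum_{t<n}\gamma_te^{-c(\Gamma_n-\Gamma_t)}a_t=O(a_n).\tag{8}$$
Put $\Phi_{n,t}=\prod_{i=t}^{n-1}(I-\gamma_i\mathcal J)$, so that $|\Phi_{n,t}|\le Ce^{-\lambda(\Gamma_n-\Gamma_t)}$. Both $c_{n,t}=\gamma_t\Phi_{n,t+1}$ and $c_{n,t}=\gamma_te^{-\lambda(\Gamma_n-\Gamma_t)/2}$ satisfy
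$$|c_{n,t}|\le C\gamma_te^{-c(\Gamma_n-\Gamma_t)},\qquad|c_{n,t}-c_{n,t-1}|\le C\gamma_t^2e^{-c(\Gamma_n-\Gamma_t)}.\tag{9}$$

**Lemma 3.** *Let $X_n$ be centred and short-memory, and let $a_n$ be moderate. Let $w_n$ be $\mathcal F_{n-1}$-measurable, with $w_n=\tilde O(a_n)$ and $w_{n+1}-w_n=\tilde O(\gamma_n)$. For deterministic weights satisfying (9),*
$$\sum_{t<n}c_{n,t}X_tw_t=\tilde O(a_n\sqrt{\gamma_n}+\gamma_n).$$

*Proof.* Insert (5) and fix $\epsilon>0$. In the martingale part, replace $w_t$ by zero whenever $|w_t|>(t+1)^\epsilon a_t$. This alters finitely many terms, whose total is $O(e^{-c\Gamma_n})=O(\gamma_n)$. By Burkholder's inequality and (8), the altered sum has $L_p$ norm $O(n^\epsilon a_n\sqrt{\gamma_n})$ for every $p$.

The remaining part equals
$$c_{n,0}G_0w_0-c_{n,n-1}G_nw_{n-1}+\sum_{t=1}^{n-1}(c_{n,t}G_tw_t-c_{n,t-1}G_tw_{t-1}),$$
which is $\tilde O(\gamma_na_n+\gamma_n)$ by (8) and (9). ∎

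**Proposition 2.** *Define $Z_0=0$ and $Z_{n+1}=(I-\gamma_n\mathcal J)Z_n+\gamma_n\xi_n$. If $\theta_n\to\theta_*$ w.p. 1, then $Z_n=\tilde O(\sqrt{\gamma_n})$, $\Delta_n=Z_n+\tilde O(\gamma_n)$, and*
$$\ell_n(\theta_n)=\ell_n(\theta_*)+S_n^\top Z_n-\tfrac n2Z_n^\top\mathcal JZ_n+\tilde O(n\gamma_n^{3/2}).\tag{10}$$

*Proof.* Since $\theta_*$ is interior and $\gamma_nK_n\to0$, the projection acts finitely often. Solving the recursion and using (6) and (8),
$$\Delta_n=Z_n-\sum_{t<n}\gamma_t\Phi_{n,t+1}(H_t-\mathcal J)\Delta_t+\sum_{t<n}\gamma_t\Phi_{n,t+1}r_t+\tilde O(\gamma_n).\tag{11}$$
By Lemma 3 with $a_n=1$, the first two terms are $\tilde O(\sqrt{\gamma_n})$. The same lemma, applied to $K_t-\mathbb EK_0$, gives
$$K^*:=\sup_n\sum_{t<n}\gamma_te^{-\lambda(\Gamma_n-\Gamma_t)/2}K_t<\infty,\quad\text{w.p. 1}.$$

Fix $\epsilon>0$, and put $a_n=(n+1)^\epsilon\sqrt{\gamma_n}$ and $M_n=\max_{t\le n}|\Delta_t|/a_t$. For any $\delta>0$ we have $|r_t|\le\delta K_t|\Delta_t|$ for all but finitely many $t$. So (8) and (11) give
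$$M_n\le C_\delta+C\delta K^*M_n,$$
where $C_\delta$ is random and finite, and $C$ does not depend on $\delta$. Choosing $\delta=1/(2CK^*)$ bounds $M_n$. Thus $\Delta_n=\tilde O(\sqrt{\gamma_n})$.

It follows that $r_n=\tilde O(\gamma_n)$, so the second sum in (11) is $\tilde O(\gamma_n)$. So is the first sum, by Lemma 3 with $a_n=\sqrt{\gamma_n}$. Finally, substitute $\Delta_n=Z_n+\tilde O(\gamma_n)$ in (7), and use $S_n=\tilde O(\sqrt n)$ and $n\gamma_n\to\infty$. ∎

To compare two models we need the joint behaviour of their linearisations. Let $\mathsf A$ be symmetric and positive definite, and let $\mathsf B$ be any matrix of matching size. Define $W_0=0$ and
$$W_{n+1}=(I-\gamma_n\mathsf A)W_n+\gamma_n\mathsf B\xi_n,\qquad\Sigma=\int_0^\infty e^{-t\mathsf A}\,\mathsf B\mathcal J\mathsf B^\top e^{-t\mathsf A}\,dt.\tag{12}$$
Then $\mathsf A\Sigma+\Sigma\mathsf A=\mathsf B\mathcal J\mathsf B^\top$. Let $\mathcal E=\{\Sigma^{1/2}u:|u|\le1\}$, a possibly degenerate ellipsoid.

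**Proposition 3.** *We have $W_n/\sqrt{\gamma_n}\Rightarrow N(0,\Sigma)$. W.p. 1, $S_n=O(\sqrt{n\log\log n})$ and, for any given symmetric $\mathsf D$,*
$$\limsup_n\frac{W_n^\top\mathsf DW_n}{2\gamma_n\log\Gamma_n}=\max_{z\in\mathcal E}z^\top\mathsf Dz.$$

*Proof.* **Reduction to Gaussian noise.** We use Theorem 1.2 of Gouëzel (2010), which concerns a centred stationary sequence $\{\xi_t\}$ in $L_p$, $p>2$. For indices $i_1<\dots<i_{m+m'+1}$, a gap $l>0$ and vectors $|u_j|\le1$, put
$$F=\exp\Big(\mathrm i\sum_{j\le m}\sum_{t=i_j}^{i_{j+1}-1}u_j^\top\xi_t\Big),\qquad F'=\exp\Big(\mathrm i\sum_{j=m+1}^{m+m'}\sum_{t=i_j}^{i_{j+1}-1}u_j^\top\xi_{t+l}\Big).$$
Suppose that always
$$|\mathbb EFF'-\mathbb EF\,\mathbb EF'|\le C\big(1+\max_j(i_{j+1}-i_j)\big)^{C(m+m')}e^{-cl}.$$
The theorem states that $\mathrm{Cov}(S_n)/n$ then converges. Moreover, for every $\beta>p/(4p-4)$, the sequence can be realised jointly with i.i.d. centred Gaussian vectors $\zeta_t$ having the limiting covariance, so that $\sum_{t<n}(\xi_t-\zeta_t)=o(n^\beta)$ w.p. 1.

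To check the hypothesis, replace each $\xi_t$ occurring in $F'$ by $\mathbb E[\xi_t|y_{t-\lfloor l/2\rfloor:t}]$. Each replacement costs $Ce^{-cl}$, and geometric mixing bounds the remaining covariance by $Ce^{-cl}$. The limiting covariance is $\mathcal J$. Since all moments are finite, we may take $\beta\in(1/4,\alpha/2)$.

The bound on $S_n$ now follows from the classical LIL. By summation by parts, (8) and (9), replacing $\xi_t$ by $\zeta_t$ changes $W_n$ by $O(\gamma_nn^\beta)=o(\sqrt{\gamma_n})$. We may therefore take the $\xi_t$ to be i.i.d. Gaussian.

**Limit law.** Let $V_n=\mathrm{Cov}(W_n)/\gamma_n$. Since $\gamma_n/\gamma_{n+1}=1+o(\gamma_n)$,
$$V_{n+1}-\Sigma=(1+o(\gamma_n))(I-\gamma_n\mathsf A)(V_n-\Sigma)(I-\gamma_n\mathsf A)+o(\gamma_n).$$
Hence $V_n\to\Sigma$.

**Upper bound.** Put $\omega_n=(2\gamma_n\log\Gamma_n)^{1/2}$. For $T>0$, let $n_j=\min\{n:\Gamma_n\ge jT\}$. On the block $n_j<n\le n_{j+1}$ we have $\omega_n^2\sim2\gamma_{n_j}\log j$ uniformly. Write
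$$W_n=\Phi_{n,n_j}W_{n_j}+W_n',\tag{13}$$
with $\Phi$ now formed from $\mathsf A$. The processes $W'$ on different blocks are independent.

Gaussian tails and the Borel–Cantelli lemma give $\limsup_jv^\top W_{n_j}/\omega_{n_j}\le(v^\top\Sigma v)^{1/2}$ for each $v$. For $T\le1$, the vectors $\Phi_{n,n_j}^{-1}W_n'$ are partial sums of independent Gaussian vectors with total variance at most $CT\gamma_{n_j}$. Lévy's inequality then shows that $|W_n'|\le C\sqrt T\,\omega_n$ for all large $n$. Also $|\Phi_{n,n_j}-I|\le CT$. Let $T\to0$, and let $v$ range over a countable dense set. We find that $W_n/\omega_n$ is bounded and that all its limit points lie in $\mathcal E$.

**Lower bound.** The covariance of $W'_{n_{j+1}}/\sqrt{\gamma_{n_j}}$ tends to $\Sigma_T=\Sigma-e^{-T\mathsf A}\Sigma e^{-T\mathsf A}$. The second Borel–Cantelli lemma, (13) and the upper bound give
$$\limsup_nv^\top W_n/\omega_n\ge(v^\top\Sigma_Tv)^{1/2}-C|v|e^{-cT}.$$
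Letting $T\to\infty$, the limit superior equals $(v^\top\Sigma v)^{1/2}$.

If $\max_{\mathcal E}z^\top\mathsf Dz>0$, the maximum is attained at $z=\Sigma^{1/2}u$ for a unit vector $u$ in the range of $\Sigma$. Choose $v$ with $\Sigma^{1/2}v=u$. Then $z$ is the only maximiser of $v^\top(\cdot)$ on $\mathcal E$, so it is a limit point. If the maximum is zero, it is attained at $0$, which is a limit point because $W_n/\omega_n\to0$ in probability. ∎

## 4 Consistency Properties of Online BIC and AIC

Fix dimensions $1\le d_1<\dots<d_{\bar k}=d$. The model $\mathcal M_k$ sets the last $d-d_k$ coordinates to zero. Its parameter set $\Theta_k=\{\theta\in\mathbb R^{d_k}:(\theta,0)\in\Theta\}$ is assumed non-empty. Let $\mathcal M_{k^*}$ be the smallest model containing $\theta_*$. Every $\mathcal M_k$ with $k\ge k^*$ inherits Assumptions 1–3. We run (2) in each model, with the same data and steps, and call the iterates $\theta_n^k$.

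**Assumption 5.** For each $k\ge k^*$, $\theta_n^k$ converges to the true parameter w.p. 1.

**Definition 1.** The online criterion with penalty $pen_n$ selects a minimiser $\hat k_n$ of
$$\mathrm{IC}_n(\mathcal M_k)=-\ell_n(\theta_n^k)+pen_n(k).$$
Online AIC has $pen_n(k)=d_k$, and online BIC has $pen_n(k)=\frac12d_k\log n$. The criterion is *strongly consistent* if $\hat k_n\to k^*$ w.p. 1, and *weakly consistent* if $\hat k_n\to k^*$ in probability.

All penalties below are deterministic and $o(n)$. For $k<k^*$, the maximum of $\ell$ on $\Theta_k$ is below $\ell(\theta_*)$. By (1) and Assumption 5, such a model is selected only finitely often. It remains to study, for $k>k^*$,
$$\Lambda_n^k=\ell_n(\theta_n^k)-\ell_n(\theta_n^{k^*}).$$

### 4.1 The Minimal Penalty

Fix $k>k^*$. Let $\mathcal J$, $\xi_n$ and $S_n$ refer to $\mathcal M_k$, and let $P$ extract the first $d_{k^*}$ coordinates. Put
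$$\mathcal J=\begin{pmatrix}\mathcal J_{11}&\mathcal J_{12}\\\mathcal J_{21}&\mathcal J_{22}\end{pmatrix},\quad\mathsf A=\begin{pmatrix}\mathcal J_{11}&0\\0&\mathcal J\end{pmatrix},\quad\mathsf B=\begin{pmatrix}P\\I\end{pmatrix},\quad\mathsf D=\begin{pmatrix}\mathcal J_{11}&0\\0&-\mathcal J\end{pmatrix},$$
where $\mathcal J_{11}$ is the information of $\mathcal M_{k^*}$. With $\Sigma$ as in (12) and $W\sim N(0,\Sigma)$, define
$$Q_k=\tfrac12W^\top\mathsf DW,\qquad\kappa_k=\max_{|u|\le1}u^\top\Sigma^{1/2}\mathsf D\,\Sigma^{1/2}u.$$

**Theorem 1.** *Let Assumptions 1–5 hold and $n\gamma_n\to\infty$. Then*
$$\frac{\Lambda_n^k}{n\gamma_n}\Rightarrow Q_k,\qquad\limsup_n\frac{\Lambda_n^k}{n\gamma_n\log\Gamma_n}=\kappa_k\quad\text{w.p. 1}.$$
*If $\mathcal J_{12}\ne0$, then $\kappa_k>0$, the law of $Q_k$ is continuous and unbounded above, and $0<\mathbb P[Q_k>0]<1$. If $\mathcal J_{12}=0$, then $\kappa_k=0$ and $Q_k<0$ w.p. 1.*

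*Proof.* The score increments of $\mathcal M_{k^*}$ are $P\xi_n$. So the stacked linearisations $W_n=(Z_n^{k^*},Z_n^k)$ satisfy (12). Subtracting the two instances of (10) gives
$$\Lambda_n^k=\tfrac n2W_n^\top\mathsf DW_n+O(|S_n||W_n|)+\tilde O(n\gamma_n^{3/2}).$$
The last term is $o(n\gamma_n)$ w.p. 1. The middle term is $O_{\mathbb P}(\sqrt{n\gamma_n})$. It is also $o(n\gamma_n\log\Gamma_n)$ w.p. 1, by Proposition 3, because $n\gamma_n\to\infty$ and $\Gamma_n\ge\log n$ eventually. Both limits now follow from Proposition 3.

The range $\mathcal R$ of $\Sigma$ is the smallest $\mathsf A$-invariant subspace containing the range of $\mathsf B$. For every $x=(x_1,x_2)$ it therefore contains
$$\mathsf B\mathcal Jx-\mathsf A\mathsf Bx=(\mathcal J_{12}x_2,\ 0).\tag{14}$$

Suppose $\mathcal J_{12}\ne0$. The form $z^\top\mathsf Dz$ is positive at any non-zero vector of this type, so $\kappa_k>0$. Since $W$ has a positive density on $\mathcal R$, the law of $Q_k$ is continuous and unbounded above. Both diagonal blocks of $\Sigma$ equal $\frac12I$, so $\mathbb EQ_k=-\frac14\operatorname{tr}\mathcal J_{22}<0$. Hence $\mathbb P[Q_k>0]<1$.

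Suppose $\mathcal J_{12}=0$. Then (14) shows that $\mathcal R$ is the range of $\mathsf B$. On this space $(\mathsf Bx)^\top\mathsf D\,\mathsf Bx=-x_2^\top\mathcal J_{22}x_2$, which gives the last claim. ∎

**Corollary 1.** *Under the conditions of Theorem 1, put $\pi_n(k)=pen_n(k)-pen_n(k^*)$.*

(i) *The online criterion is strongly consistent if $\liminf_n\pi_n(k)/(n\gamma_n\log\Gamma_n)>\kappa_k$ for all $k>k^*$. If the limit superior of this ratio is below $\kappa_k$ for some $k>k^*$, then $\hat k_n\ne k^*$ infinitely often, w.p. 1.*

(ii) *If $\mathcal J_{12}\ne0$ and $\pi_n(k)=o(n\gamma_n)$, then*
$$\mathbb P[\mathrm{IC}_n(\mathcal M_k)<\mathrm{IC}_n(\mathcal M_{k^*})]\to\mathbb P[Q_k>0]>0.$$
*For $\alpha<1$ this applies to both online AIC and online BIC.*

For $\gamma_n=(n+1)^{-2/3}$ and $\mathcal J_{12}\neq0$, the critical penalty increment is thus $\frac13\kappa_k\,n^{1/3}\log n$.

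**Remark 1.** Take $d_{k^*}=1$, $d_k=2$, $\mathcal J_{11}=\mathcal J_{22}=1$ and $\mathcal J_{12}=r$. The off-diagonal block of $\Sigma$ is $P\mathcal J(I+\mathcal J)^{-1}$. As $r\to1$, $2Q_k$ converges in law to $U^2-V^2$, where $(U,V)$ is Gaussian with variances $1/2$ and $1$ and covariance $2/3$. The correlation of $U-V$ and $U+V$ is $-3/\sqrt{17}$, so
$$\mathbb P[Q_k>0]\to\pi^{-1}\arccos(3/\sqrt{17})\approx0.24.$$
For $r$ near $1$ and $\alpha<1$, online BIC therefore overfits more often than exact AIC, whose limiting error is $\mathbb P[\chi_1^2>2]\approx0.16$.

**Remark 2.** The substitution $(\theta_1,\theta_2)\mapsto(\theta_1+M\theta_2,\theta_2)$ leaves both models, and their exact BIC values, unchanged. It replaces $\mathcal J_{12}$ by $\mathcal J_{12}+\mathcal J_{11}M$. So any pair of nested HMMs is non-orthogonal for all matrices $M$ but one.

### 4.2 Orthogonal Parameters

When $\kappa_k=0$, strong consistency is decided by the remainder in (10). The next theorem shows that the exponent in that remainder cannot be improved.

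**Theorem 2.** *Let Assumptions 1–5 hold, $n\gamma_n\to\infty$, and $\mathcal J_{12}=0$ for every $k>k^*$.*

(i) *Every online criterion whose penalty is $o(n)$ and non-decreasing in $k$ is weakly consistent. This includes online AIC.*

(ii) *If $\alpha>2/3$, then $\limsup_n\Lambda_n^k/\log\log n<\infty$ w.p. 1, and online BIC is strongly consistent.*

(iii) *There is a family with $k^*=1$, $\bar k=2$ and $\mathcal J=I$ with the following property. For $\gamma_n=a(n+1)^{-\alpha}$, with $a>0$ and $1/2<\alpha\le2/3$, and for all starting points, Assumption 5 holds and*
$$\limsup_n\frac{\Lambda_n^2}{n^{1-3\alpha/2}(\log n)^{3/2}}>0,\quad\text{w.p. 1}.$$
*In particular, online BIC overfits infinitely often, w.p. 1.*

*Proof.* (i) By Theorem 1, $\mathbb P[\Lambda_n^k<0]\to1$.

(ii) Here $Z_n^k=(Z_n^{k^*},V_n)$ for a vector $V_n$. Let $S_{n,2}$ be the corresponding lower part of $S_n$. The remainder in (10) is $o(1)$, so
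$$\Lambda_n^k=S_{n,2}^\top V_n-\tfrac n2V_n^\top\mathcal J_{22}V_n+o(1)\le\frac{S_{n,2}^\top\mathcal J_{22}^{-1}S_{n,2}}{2n}+o(1)=O(\log\log n).$$

(iii) The idea is that an excursion of the superfluous coordinate displaces the other coordinate. The displacement persists after the superfluous coordinate has returned to zero.

**The model.** Take one hidden state and observations with law
$$N\big((v+w^2,\,w),\,I_2\big),\qquad(v,w)\in[-\tfrac14,\tfrac14]^2,\qquad\theta_*=0.$$
The model $\mathcal M_1$ is given by $w=0$. Assumptions 1–3 hold, with $\xi_n=y_n$ and $\mathcal J=I$. The inner product of $(v,w)$ with the mean score is
$$-(v^2+3vw^2+2w^4+w^2)\le-\tfrac14(v^2+w^2).$$
In both models we thus have
$$\mathbb E\big[|\Delta_{n+1}|^2\,\big|\,\mathcal F_{n-1}\big]\le(1-c\gamma_n)|\Delta_n|^2+C\gamma_n^2.\tag{15}$$
So $|\Delta_n|^2$ converges w.p. 1 by the supermartingale argument of Robbins and Siegmund (1971). Its mean tends to zero, which gives Assumption 5.

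**The gain at a zero crossing.** Write $u_n$ and $(v_n,w_n)$ for the two iterates, and $R_n=u_n-v_n$. For all large $n$,
$$R_{n+1}=(1-\gamma_n)R_n+\gamma_nw_n^2.\tag{16}$$
By Proposition 2, $(u_n,w_n)=Z_n+\tilde O(\gamma_n)$ and $R_n=\tilde O(\gamma_n)$. Direct calculation gives
$$\Lambda_n^2=S_{n,1}(w_n^2-R_n)+S_{n,2}w_n+\tfrac n2\big\{u_n^2-(u_n-R_n+w_n^2)^2-w_n^2\big\}.$$
If $w_{n-1}>0\ge w_n$, then $|w_n|\le\gamma_{n-1}K_{n-1}$. Along such times,
$$\Lambda_n^2=nR_nu_n+\tilde O(n\gamma_n^2+\sqrt n\,\gamma_n)=nR_nu_n+o(1).\tag{17}$$

**Producing the excursion.** Use the blocks and decomposition (13) for $Z_n$, with $T=8$. On block $j$, put $\tau_n=\Gamma_n-\Gamma_{n_j}$ and $\beta_j=\frac1{10}(\gamma_{n_j}\log j)^{1/2}$. Let $\phi$ equal $(0,0)$ on $[0,5]$, $(2,2)$ on $[6,7]$ and $(2,-2)$ on $[8,\infty)$, and interpolate linearly. Set $z_n=\beta_j\phi(\tau_n)$, and let $E_j$ be the event that $|Z_n'-z_n|\le\beta_j/4$ throughout block $j$.

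Adding $\{z_{n+1}-(1-\gamma_n)z_n\}/\gamma_n$ to each $y_n$ shifts $Z'$ by $z$. These shifts have norm at most $7\beta_j$, and at most $(3+o(1))/\gamma_{n_j}$ of them are non-zero. The sum of their squared norms is thus at most $2\log j$ for large $j$.

For a standard Gaussian vector $Y$ and a symmetric set $U$, the change of measure formula and Jensen's inequality give $\mathbb P[Y\in U+h]\ge e^{-|h|^2/2}\,\mathbb P[Y\in U]$. Also, the maximum of $|Z_n'|$ over the block is $O_{\mathbb P}(\sqrt{\gamma_{n_j}})=o_{\mathbb P}(\beta_j)$. Hence $\mathbb P[E_j]\ge1/(2j)$ for large $j$. The $E_j$ are independent, so infinitely many occur, w.p. 1.

Proposition 3 gives $|Z_{n_j}|\le20\beta_j$ eventually. For $\tau_n\ge5$, the first term in (13) is then at most $20e^{-5}\beta_j<\beta_j/4$. So on $E_j$, for large $j$:

- $u_n\ge\beta_j$ whenever $\tau_n\ge6$;
- $w_n\ge\beta_j$ whenever $6\le\tau_n\le7$;
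- $w_n<0$ at the end of the block.

Let $n$ be the first time in the block with $\tau_n>7$ and $w_n\le0$. Solving (16) and keeping only the times $t$ with $6\le\tau_t\le7$ gives $R_n\ge c\beta_j^2-O(e^{-\Gamma_n})$. By (17), $\Lambda_n^2\ge cn\beta_j^3-o(1)$. Since $\log j\sim(1-\alpha)\log n$, this is the claimed bound. For $\alpha\le2/3$ it exceeds any multiple of $\log n$. ∎

### 4.3 A General Result on Step Sizes

The consistency theorem for exact BIC needs no knowledge of $\mathcal J$. We now ask when an online criterion offers the same guarantee. Call it *universally* consistent, weakly or strongly, if it is so for every nested family satisfying Assumptions 1–3 and all starting points for which Assumption 5 holds. Different models may have unrelated starting points.

**Theorem 3.** *Let Assumption 4 hold, and let $pen_n(k)=d_kc_n$ with $0\le c_n=O(n^{1-\epsilon})$ for some $\epsilon\in(0,1)$.*

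(i) *The online criterion is universally weakly consistent if and only if $n\gamma_n\to\infty$ and $c_n/(n\gamma_n)\to\infty$.*

(ii) *It is universally strongly consistent if both $n\gamma_n$ and $c_n/(n\gamma_n\log\Gamma_n)$ tend to infinity. It is not if either sequence is bounded.*

(iii) *Suppose that $n\gamma_n\log\log n/\log n$ has a limit in $[0,\infty]$. Then online BIC is universally strongly consistent if and only if this limit is $0$ and $n\gamma_n\to\infty$.*

*Proof.* Sufficiency in (i) and (ii) follows from Theorem 1. For necessity, Assumption 4 leaves two cases.

**Case 1: $n\gamma_n\to\infty$.** Take i.i.d. observations with law $N(\mathcal J^{1/2}\theta,I_2)$, where
$$\mathcal J=s\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad s>0,\qquad\theta_*=0,\qquad(d_1,d_2)=(1,2).$$
Let $\Theta$ be a square about $0$ small enough for Proposition 1 to apply in both models.

Suppose $c_n\le Mn\gamma_n$ along a subsequence. By Theorem 1, the probability of overfitting along it has limit inferior at least $\mathbb P[Q_2>M]>0$.

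Suppose $c_n\le Mn\gamma_n\log\Gamma_n$ for all large $n$. The matrix $\Sigma$ does not depend on $s$, so $\kappa_2$ is a positive multiple of $s$. Choose $s$ with $\kappa_2>M$ and apply Corollary 1(i).

**Case 2: $n\gamma_n\to a<\infty$.** We use the familiar fact that such steps can forget the starting point too slowly (Chung, 1954). Choose $s\in(0,1)$ with $s^2\sup_n\gamma_n\le1/2$ and $2s^2a<\epsilon$. Take i.i.d. observations with law
$$N\big((sv,\,w),\,I_2\big),\qquad(v,w)\in[-2R,2R]\times[-1,1],\qquad\theta_*=0,$$
with $\mathcal M_1$ given by $w=0$. Start the iterates at $u_0=R$ and $(v_0,w_0)=0$. Inequality (15) holds, so Assumption 5 does too.

Put $\Pi_n=\prod_{t<n}(1-s^2\gamma_t)=n^{-s^2a+o(1)}$. Then $\sum_n\gamma_n^2/\Pi_{n+1}^2<\infty$, so
$$M_n=\sum_{t<n}s\gamma_t\,y_{t,1}/\Pi_{t+1}$$
is a martingale bounded in $L_2$. Choose $R$ so that $E=\{\sup_n|M_n|\le R/4\}$ has probability at least $1/2$. On $E$ the first coordinates are never projected, and $u_n=\Pi_n(R+M_n)$, $v_n=\Pi_nM_n$. Hence $u_n^2-v_n^2\ge R^2\Pi_n^2/2$.

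Next, $\mathbb Ew_{n+1}^2\le(1-\gamma_n)^2\mathbb Ew_n^2+\gamma_n^2$. Divide by $\Pi_{n+1}^2$. Since $s<1$, $\Gamma_n\to\infty$ and $\sum\gamma_n^2/\Pi_{n+1}^2<\infty$, we get $\mathbb Ew_n^2=o(\Pi_n^2)$. So, on $E$,
$$\Lambda_n^2\ge\tfrac14s^2R^2\,n\Pi_n^2+O_{\mathbb P}(\sqrt n\,\Pi_n)+o_{\mathbb P}(n\Pi_n^2).$$
As $n\Pi_n^2/n^{1-\epsilon}\to\infty$, the probability of overfitting has limit inferior at least $1/2$. This completes (i) and (ii).

For (iii) we may assume $n\gamma_n\to\infty$, so that $\log\Gamma_n\ge\log\log n$ eventually. If the limit is positive, $\log n/(n\gamma_n\log\Gamma_n)$ is bounded. If it is zero, then $\Gamma_n=o(\log^2n)$, and the same ratio tends to infinity. Now apply (ii). ∎

Thus no choice $\gamma_n=a(n+1)^{-\alpha}$ with $1/2<\alpha\le1$ makes online BIC universally consistent, even weakly. The choice $\gamma_n=\sqrt{\log(n+2)}/(n+1)$ makes it universally strongly consistent.

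## 5 Averaged Iterates

The lower bounds above concern the last iterate. The averaging device of Polyak and Juditsky (1992) avoids them.

**Proposition 4.** *Let Assumptions 1–5 hold with $\alpha<1$. If each $\theta_n^k$ is replaced by $\bar\theta_n^k=n^{-1}\sum_{t<n}\theta_t^k$ in the criterion, then BIC is strongly consistent.*

*Proof.* Fix $k\ge k^*$ and drop the superscript. The recursion for $Z_n$ and summation by parts give
$$\mathcal J\sum_{t<n}Z_t=S_n-\sum_{t<n}\frac{Z_{t+1}-Z_t}{\gamma_t}=S_n+\tilde O(\gamma_n^{-1/2}).$$
By Proposition 2,
$$\bar\theta_n-\theta_*=n^{-1}\mathcal J^{-1}S_n+\tilde O(n^{\alpha/2-1}+n^{-\alpha}),$$
and the error is $o(n^{-1/2})$. Hence (7) gives
$$\ell_n(\bar\theta_n)-\ell_n(\theta_*)=\frac{S_n^\top\mathcal J^{-1}S_n}{2n}+o(1)=O(\log\log n),\quad\text{w.p. 1}.$$
This rules out overfitting, and (1) rules out underfitting. ∎

## 6 Conclusions and Remarks

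Convergence of an online estimate does not justify using it in place of the MLE in an information criterion. For steps $n^{-\alpha}$ with $1/2<\alpha<1$, whether online AIC and BIC are weakly consistent depends on the orthogonality of the parameters, and the answer is the same for both. A guarantee for all regular families can be recovered in three ways: a penalty of larger order than $n\gamma_n\log\Gamma_n$, steps in the window of Theorem 3, or averaging.

We have worked with exact filters, so the failures we describe arise without any Monte Carlo error. The additional effect of finitely many particles is not analysed. The stochastic volatility models in the experiments of Yonekura et al. (2021) satisfy neither their assumptions nor ours, and we make no claim about those simulations. Their consistency results for the exact criteria and for the evidence are unaffected.

The example in Theorem 2(iii) uses a single superfluous parameter, which must pass close to zero whenever it changes sign. With many superfluous parameters such close approaches are rarer. We leave open how the threshold $2/3$ changes when their number is fixed and large.
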